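# Exact Distinguishability of Non-Gaussian One-Time Random Projections of Uniformly Random Unit Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how well an adversary can distinguish two independent, uniformly random unit signals in $\mathbb R^n$ from $m$ one-time random projections. The entries of the sensing matrix are i.i.d. from a fixed non-Gaussian law with zero mean, unit variance and finite moments of all orders. Let $r\ge3$ be the order of its first nonzero cumulant beyond the variance. For densities satisfying a Poincaré inequality, Bianchi, Bioglio and Magli bounded the adversary's advantage by $O(\sqrt{m/n})$ with high probability. We show that the mean advantage has exact order $\min\{1,\sqrt{m/n^{r-1}}\}$, give its leading constant and limit law as $m,n\to\infty$, and prove tail bounds of optimal order. For unquantized measurements, these conclusions hold if and only if some product power of the entry law is not concentrated on a set of Hausdorff dimension zero. For discrete laws, they hold under quantization with step $e^{-Rn}$ when $R>0$ is below the entropy of an entry. When $R$ is above the entropy, one measurement asymptotically distinguishes the signals. For Bernoulli matrices, the mean advantage is asymptotic to $\frac2\pi\arctan\sqrt{2m/n^3}$ if the step tends to zero and is at least $n^{16}2^{-n}$.**

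***Index Terms*—Compressed sensing, confidentiality, Edgeworth expansion, quantization, random matrices, total variation.**

## I. Introduction

Compressed sensing (CS) acquires a signal $x$ through linear measurements $y=Ax$. If $A$ is secret and used only once, acquisition also acts as a form of encryption [1]–[3]. Bianchi, Bioglio and Magli [3] proved that a Gaussian matrix leaks only the energy of $x$. Other matrices also leak information about its direction. The main result of [3] on this leakage, Proposition 5, states that the measurements of two random unit signals are at total variation (TV) distance $O(\sqrt{m/n})$ with probability $1-O(1/n)$.

That result leaves two gaps. First, the bound does not vanish when $m$ is proportional to $n$. The simulations in [3] decay much faster, and its authors conjectured that tighter bounds exist. Second, the proof needs a density satisfying a Poincaré inequality, so it excludes Bernoulli matrices and all other matrices with finitely many entry values.

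In this paper, we address both gaps for non-Gaussian entry laws with finite moments. We first give a two-sided estimate for a fixed pair of signals, valid when the law has an absolutely continuous component. We then find the exact distinguishability of two independent uniform unit signals. Under the hypotheses of [3], the number of measurements needed to distinguish them has order $n^{r-1}$, which is at least $n^2$, and at least $n^3$ for symmetric entries. Finally, we characterize the laws for which this holds without quantization, and we show that for discrete laws the critical resolution is set by the entropy of a matrix row.

Section II gives the model and reviews earlier work. Section III contains the main results, and Section IV gives attacks showing that their resolution hypotheses are sharp. Section V discusses the choice of the matrix and the limits of the analysis, and Section VI concludes. Proofs are in the Appendix.

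## II. Background

### A. Notations

Throughout, $n\ge2$, and the $m\times n$ matrix $A$ has i.i.d. entries distributed as a random variable $a$ with law $\mu$. We always assume that **$\mu$ is non-Gaussian, with zero mean, unit variance and finite moments of all orders**. Its cumulants are $\kappa_j$. Since the Gaussian law is determined by its moments,
$$r=\min\{j\ge3:\kappa_j\ne0\}$$
is finite. We write $\mathcal H=E[-\log\mu(\{a\})]$, in nats. This is the Shannon entropy if $\mu$ is discrete, and is infinite otherwise.

For a unit vector $x$, let $p_j(x)=\sum_ix_i^j$, and let $P_x$ be the law of one entry of $Ax$. The variable $G$ is standard Gaussian with density $\varphi$. The Hermite polynomials $H_j$ are defined by $H_j\varphi=(-1)^j\varphi^{(j)}$. A hat denotes the Fourier transform, $\hat\lambda(\xi)=\int e^{i\xi y}d\lambda(y)$.

The positive constants $c,C$ may change from line to line. They depend only on $\mu$ and on the fixed parameters $K$ and $R$ introduced below. We write $f\asymp g$ for $cg\le f\le Cg$, and $f\sim g$ for $f/g\to1$.

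### B. Security Definitions and Attack Model

Measurements are quantized entrywise by $\mathcal Q(y)=\Delta\lfloor y/\Delta\rfloor$, with $0<\Delta\le1$. The value $\Delta=0$ means no quantization, which is the model of [3]. The step may depend on $n$. For a signed measure $\lambda$, we denote by $|\lambda|_\Delta$ the total variation norm of its image under $\mathcal Q$. Thus $|\lambda|_\Delta\le|\lambda|_0$.

The adversary knows two unit signals $x,x'$, does not know $A$, and must decide which signal was sensed. The largest possible difference between its detection and false alarm probabilities is [3, Lemma 4]
$$\delta_m=\mathrm{TV}\big(\mathcal Q(Ax),\mathcal Q(Ax')\big).$$
Here $x,x'$ are held fixed, so $\delta_m$ is a random variable when the signals are random. It is nondecreasing in $m$. We allow $m>n$, which describes repeated acquisition of one signal with fresh matrices.

The effect of the quantizer will appear through
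$$J_\Delta=E\big[\,E[H_r(G)\mid\mathcal Q(G)]^2\,\big].$$
We have $J_0=r!$ and $J_\Delta\to r!$ as $\Delta\to0$. The proof of Lemma 1 shows that $J_\Delta\ge c$.

### C. Related Works

The bound in [3] compares each ciphertext with a Gaussian vector, using the entropic central limit theorem of Artstein *et al.* [4]. The entropic Berry–Esseen bound of [5] removes the Poincaré hypothesis, but still needs a density and gives the same order in this problem. Later studies of CS encryption treat asymptotically Gaussian matrices [6], sparse matrices [7] and finite-precision entries [8].

The closest results concern weighted sums with random weights. For uniform $x$, Klartag and Sodin [9] showed that $P_x$ is typically within $O(1/n)$ of the Gaussian law in Kolmogorov distance. Cambareri *et al.* [2] applied this to CS encryption. When $\kappa_3=0$, Bobkov [10] obtained the mean rate $O(n^{-3/2})$ in the same distance, relative to a fixed corrected Gaussian law; see [11] for a multivariate version. Klartag [12] recently proved the rate $O(1/n)$ for the $L^2$ distance between densities in the log-concave case.

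Thus the exponents for $r=3,4$ are already visible in weaker distances for one measurement. A Kolmogorov bound, however, does not control a general detector. For unquantized Bernoulli measurements it tends to zero while $\delta_1=1$. Our contributions are the TV estimate for all $m$ and $r$, its exact constant and tails, and the conditions on $\mu$ and $\Delta$ under which it holds.

Several ingredients are borrowed. We use classical Edgeworth expansions [13], the low-frequency argument of [9], and Le Cam's likelihood ratio asymptotics [14]. The fact that the cumulants of a linear form reveal the power sums of its weights is exploited in [15]. Our high-frequency estimate adapts Kaufman's energy proof of Marstrand's projection theorem [16]. The entropy threshold is analogous to the leftover hash lemma [17] and to the transition in random number partitioning [18].

## III. Confidentiality of the Measurements

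### A. Signal Distinguishability for a Fixed Pair

Fix an integer $K\ge r+1$ and put $s=6K+1$. Let
$$W_x(z)=\sum_{j=r}^s\frac{\kappa_jp_j(x)}{j!}z^j .$$
Let $\psi_x$ be the polynomial obtained from $\sum_{l=1}^sW_x(z)^l/l!$ by replacing each $z^j$ with $H_j$. The Edgeworth approximation of $P_x$ is the signed measure $g_x$ with density $(1+\psi_x)\varphi$. Its error is $\eta(x)=|P_x-g_x|_\Delta$, which is always at most $C$. For a pair of unit vectors, define
$$D_j=p_j(x)-p_j(x'),\qquad d=\sum_{j=r}^s|\kappa_jD_j|,$$
$$b=\max\{\|x\|_\infty,\|x'\|_\infty\},\qquad \varepsilon=\big(\eta(x)+\eta(x')+b^{2K}\big)^{1/2}.$$

**Lemma 1.** *For all unit vectors $x,x'$, all $\Delta\in[0,1]$ and all $m$,*
$$c\min\{1,\sqrt m\,(d-C\varepsilon)\}\le\delta_m\le C\sqrt m\,(d+\varepsilon).\tag{1}$$
*Along any sequence of instances with $m\to\infty$ and $\varepsilon+\sum_{j=r+1}^s|D_j|=o(|D_r|)$,*
$$\delta_m\sim\operatorname{erf}\Big(\frac{|\kappa_rD_r|}{2\,r!}\sqrt{\frac{mJ_\Delta}{2}}\Big).\tag{2}$$

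*Proof.* See the Appendix. □

**Proposition 1.** *If $\mu$ has a nonzero absolutely continuous component, then $\eta(x)\le C\|x\|_\infty^{2K}$ for every unit vector $x$. Hence (1) holds for every pair, with $b^K$ in place of $\varepsilon$.*

*Proof.* See the Appendix. □

The bound of [3, Prop. 4] adds the distances of the two ciphertexts from a Gaussian vector. Proposition 1 shows that only the *differences* of the power sums matter, up to an arbitrarily high power of $b$.

### B. Expected Confidentiality for Constant Energy Signals

Call $\mu$ *thick* if, for some $\ell\ge1$, no Borel set of Hausdorff dimension zero has full measure under the product law $\mu^\ell$. Every law with an absolutely continuous component is thick, and so is the Cantor law. No discrete law is thick. We consider three settings.

- **(A1)** $\mu$ is thick and $0\le\Delta\le1$.
- **(A2)** $e^{-Rn}\le\Delta\le1$ for a fixed $R\in(0,\mathcal H)$.
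- **(A3)** $\mu$ is uniform on $q$ points and $n^{4r}q^{-n}\le\Delta\le1$.

The next lemma replaces the smoothness of $\mu$ by the randomness of the signal.

**Lemma 2.** *There is a function $\omega\ge0$ on the unit sphere such that $\eta(x)\le C\|x\|_\infty^{2K}+\omega(x)$. For uniform $x$, it satisfies $E\,\omega(x)\le Ce^{-cn}$ under (A1) or (A2), and $E\,\omega(x)\le Cn^{-r}$ under (A3).*

*Proof.* See the Appendix. □

We also need the fluctuations of the power sums. Put
$$\beta_j(t)=\frac{\sqrt t}{n^{(j-1)/2}}+\Big(\frac tn\Big)^{j/2},\qquad v_r=E[G^{2r}]-\Big(1+\frac{r^2}2\Big)E[G^r]^2 .$$
For example, $v_3=15$ and $v_4=24$.

**Lemma 3.** *Let $x,x'$ be independent and uniform on the unit sphere.*

*a) For $t\ge1$, with probability at least $1-Ce^{-t}$, we have $b\le C\sqrt{(t+\log n)/n}$ and $|D_j|\le C\beta_j(t)$ for $3\le j\le s$.*

*b) For $1\le t\le cn$, we have $|D_r|\ge c\beta_r(t)$ with probability at least $e^{-Ct}$.*

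*c) $Z_n=D_r\sqrt{n^{r-1}/(2v_r)}$ converges in law to $G$.*

*Proof.* See the Appendix. □

These lemmas lead to our main result.

**Theorem 1.** *Let $x,x'$ be independent and uniform on the unit sphere of $\mathbb R^n$, and assume (A1) or (A2).*

*i) For every $t\ge1$, with probability at least $1-e^{-t}$,*
$$\delta_m\le C\sqrt m\,\beta_r(t)\quad\text{for all }m.$$

*ii) For $1\le t\le cn$, with probability at least $e^{-Ct}$,*
$$\delta_m\ge c\min\{1,\sqrt m\,\beta_r(t)\}\quad\text{for all }m.$$

*iii) Let $m,n\to\infty$ at any relative rate, and put*
$$\tau=\frac{|\kappa_r|\sqrt{v_rJ_\Delta}}{2\,r!}\sqrt{\frac m{n^{r-1}}}.$$
*Then $\delta_m/\operatorname{erf}(\tau|Z_n|)\to1$ in probability, and*
$$E[\delta_m]\sim\frac2\pi\arctan(\sqrt2\,\tau).$$
*Part iii) also holds under (A3).*

*Proof.* See the Appendix. □

Parts i) and ii) give $E[\delta_m]\asymp\min\{1,\sqrt{m/n^{r-1}}\}$ for large $n$, uniformly in $m$.

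Every non-Gaussian law for which [3, Prop. 5] is nontrivial has a density and exponential tails, so it falls under (A1). Taking $t=\log n$ and $t=n^{1/4}$ gives the following upper bounds on $\delta_m/\sqrt m$, up to constants.

| Failure probability | [3, Prop. 5] | Theorem 1, any $r$ | Theorem 1, $\kappa_3=0$ |
|---|---|---|---|
| $O(1/n)$ | $n^{-1/2}$ | $n^{-1}\sqrt{\log n}$ | $n^{-3/2}\sqrt{\log n}$ |
| $O(e^{-n^{1/4}/4})$ | $n^{-1/4}$ | $n^{-7/8}$ | $n^{-11/8}$ |

For uniform entries, $r=4$ and $\kappa_4=-6/5$, so $\tau=\frac35\sqrt{m/n^3}$ without quantization. For Bernoulli entries, $r=4$ and $\kappa_4=-2$, which gives the following.

**Corollary 1.** *Let $a=\pm1$ with equal probability, and let $x,x'$ be as in Theorem 1. If $m,n\to\infty$, $\Delta\to0$ and $\Delta\ge n^{16}2^{-n}$, then*
$$E[\delta_m]\sim\frac2\pi\arctan\sqrt{\frac{2m}{n^3}}.$$

### C. Expected Confidentiality for $k$-sparse Signals

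Let $x=\Phi\theta$, where $\theta$ has a uniformly random support of size $k$ and is uniform on the unit sphere of that support. Let $x'$ be an independent copy.

If $\Phi$ is the identity and $k\ge2$, Theorem 1 applies with $k$ in place of $n$. For $r=4$ it gives the rate $k^{-3/2}$, in agreement with the exponent fitted numerically in [3]. For the Hadamard basis, [3] gives the worst-case bound $O(\sqrt{mk^2/n})$. The average is much smaller.

**Corollary 2.** *Suppose that $\mu$ has a nonzero absolutely continuous component and $\kappa_3=0$. Let $\Phi$ be the orthonormal Walsh–Hadamard matrix of order $n\ge4$, a power of two. For all $1\le k\le n$ and all $m$,*
$$E[\delta_m]\le C\sqrt m\,\big(n^{-1}k^{-3/2}+n^{-3/2}\big).$$

*Proof.* See the Appendix. □

## IV. Attacks to Finely Quantized Measurements

If a matrix row has too few likely values, the adversary can list the corresponding measurements of $x$ and check whether the observed value is on the list. The attack need not be computationally efficient.

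**Proposition 2.** *Let $x,x'$ be independent and uniform on the unit sphere.*

*a) If $\mu$ is not thick and $\Delta=0$, then $\delta_m=1-\mu(\{0\})^{mn}$ almost surely.*

*b) If $\mathcal H<\infty$ and $\Delta\le e^{-Rn}$ for a fixed $R>\mathcal H$, then $E[\delta_1]\to1$.*

*c) If $\mu$ is supported on $q$ points and $\Delta=o(q^{-n})$, then $E[\delta_1]\to1$.*

*Proof.* See the Appendix. □

Thus thickness is necessary and sufficient for Theorem 1 without quantization, and the threshold $\mathcal H$ in (A2) cannot be raised. For Bernoulli matrices, the transition occurs within $O(\log n)$ bits of $n$ fractional bits per measurement.

## V. Discussion

### A. Choice of the Entry Alphabet

A law on $q$ points $t_1,\dots,t_q$ satisfies $E\prod_i(a-t_i)^2=0$. It therefore cannot match the first $2q$ Gaussian moments, and $r\le2q$. The $q$-point Gauss–Hermite rule matches the first $2q-1$ moments and attains $r=2q$.

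Under (A2), the best order of $E[\delta_m]$ with $q$ symbols is consequently $\min\{1,\sqrt m\,n^{1/2-q}\}$. For $q=3$, the Gauss–Hermite law takes the values $0,\pm\sqrt3$ with probabilities $2/3,1/6,1/6$. This is the law used by Achlioptas [19] for fast random projections. It gains a factor of order $n$ over Bernoulli entries when $m\le n^3$.

### B. Limitations

The constants in Theorem 1 i) and ii) are not explicit, whereas those in [3] are. The theorem concerns real-valued random signals and does not protect signals chosen by the adversary. As in the analysis of [3], the matrix entries are ideally independent. We do not treat $R=\mathcal H$, except as covered by (A3) and Proposition 2 c).

## VI. Conclusions and Future Work

For uniformly random unit signals and the entry laws considered here, two quantities govern confidentiality. The first non-Gaussian cumulant fixes the number of measurements an adversary needs. For discrete entries, the entropy fixes the finest resolution at which that number remains valid. Natural next steps are explicit finite-length constants, the exact shape of the resolution transition, and signals that are themselves quantized.

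## Appendix

*1) Proof of Lemma 1:* We have $|p_j(x)|\le b^{j-2}$, so $d\le Cb$. If $b$ exceeds a small constant, then $\varepsilon\ge c$ and (1) is trivial for large $C$. The hypothesis of (2) forces $b\to0$. We therefore assume that $b$ is small.

*Polynomials.* Consider polynomials $\psi$ of degree at most $s^2$ with $E\psi(G)=0$. All $L^p$ norms in this step are Gaussian, and on this finite-dimensional space they are equivalent to the coefficient norm. For $l\ge2$, the coefficients of $W_x^l-W_{x'}^l$ are $O(bd)$. Hence $\|\psi_x\|_2,\|\psi_{x'}\|_2\le Cb$ and
$$\Big\|\psi_x-\psi_{x'}-\sum_{j=r}^s\frac{\kappa_jD_j}{j!}H_j\Big\|_2\le Cbd.\tag{3}$$
In particular, $\|\psi_x-\psi_{x'}\|_2\asymp d$.

Write $\bar\psi=E[\psi(G)\mid\mathcal Q(G)]$. We claim that, uniformly in $\Delta$,
$$c\|\psi\|_2\le\|\bar\psi\|_2\le\|\bar\psi\|_4\le C\|\psi\|_2.\tag{4}$$
Only the first inequality, for $\Delta>0$, needs proof. If $\psi=\sum_{j\ge1}c_jH_j$, then
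$$\int_y^\infty\psi\varphi=\varphi(y)\sum_jc_jH_{j-1}(y).$$
For $y\in\Delta\mathbb Z$, the left side has absolute value at most $\|\bar\psi\|_2$. Each interval $[2l,2l+1]$, $1\le l\le s^2$, contains such a point. Lagrange interpolation at these separated points gives $|c_j|\le C\|\bar\psi\|_2$. This proves (4), and also $J_\Delta\ge c$.

*Truncation.* Put $L=b^{-1/(2s^2)}$ and $\psi^\circ=\psi1_{[-L,L]}-E[(\psi1_{[-L,L]})(G)]$. Then
$$\|\psi^\circ-\psi\|_4\le Cb^{2K}\|\psi\|_2,\qquad\sup|\psi^\circ|\le Cb^{-1/2}\|\psi\|_2 .$$
Let $f=\overline{\psi_x^\circ}$ and $f'=\overline{\psi_{x'}^\circ}$, and let $\Gamma$ be the law of $\mathcal Q(G)$. Since $|f|,|f'|\le C\sqrt b\le1/4$, both $(1+f)\Gamma$ and $(1+f')\Gamma$ are probability measures. They lie within $C\varepsilon^2$ in TV of the laws of one quantized measurement of $x$ and $x'$. The TV distance $\tilde\delta_m$ between their $m$-fold products therefore satisfies
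$$|\delta_m-\tilde\delta_m|\le C\min\{1,m\varepsilon^2\}\le C\sqrt m\,\varepsilon.\tag{5}$$

Write the two measures as $(1\pm w)M$, where $M$ is their average and $w=(f-f')/(2+f+f')$. Then $E_Mw=0$ and $|w|\le1/3$. With $\alpha^2=E_Mw^2$, (3) and (4) give
$$\alpha=\tfrac12\big(1+O(\sqrt b)\big)\|f-f'\|_2\asymp d,\qquad E_Mw^4\le C\alpha^4.$$
Under the hypothesis of (2), they also give $\alpha\sim|\kappa_rD_r|\sqrt{J_\Delta}/(2\,r!)$.

*Products.* Let $w_1,\dots,w_m$ be independent copies of $w$ under $M$, and let $e_j$ be their elementary symmetric polynomials. Put $h=\alpha\sqrt m$. Then
$$\tilde\delta_m=\tfrac12E\Big|\prod_i(1+w_i)-\prod_i(1-w_i)\Big|=E|e_1+e_3+e_5+\cdots|.$$
The $e_j$ are orthogonal and $Ee_j^2\le h^{2j}/j!$. Thus
$$\big|\tilde\delta_m-E|e_1|\big|\le h^3\qquad(h\le1).\tag{6}$$
Since $Ee_1^2=h^2$ and $Ee_1^4\le Ch^4$, Hölder's inequality gives $ch\le E|e_1|\le h$. Hence $\tilde\delta_m\le2h$ always, and $\tilde\delta_m\ge ch$ for $h\le h_0$, where $h_0$ is a small constant. For $h>h_0$, compare with $\lfloor h_0^2/\alpha^2\rfloor$ measurements, noting that $\alpha\le h_0$ for small $b$. We obtain $\tilde\delta_m\asymp\min\{1,\sqrt m\,d\}$.

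With (5), this proves the upper bound in (1). For the lower bound we may assume $d\ge C_1\varepsilon$, with $C_1$ large. Take $m'=\min\{m,\lceil d^{-2}\rceil\}$, so that $\sqrt{m'}d\le2$. Then
$$\delta_m\ge\delta_{m'}\ge(c-C/C_1)\sqrt{m'}d\ge\tfrac c2\min\{1,\sqrt m\,d\}.$$

*Asymptotics.* Let $m\to\infty$, and pass to a subsequence on which $h\to h_*\in[0,\infty]$. By Lyapunov's theorem, $e_1/h$ converges in law to $G$.

- If $h_*=0$, then (6) gives $\tilde\delta_m\sim h\sqrt{2/\pi}$.
- If $0<h_*<\infty$, then $\sum w_i^2\to h_*^2$ and $\sum|w_i|^3\to0$ in probability. The two products converge jointly in law to $e^{\pm h_*G-h_*^2/2}$ and are bounded in $L^2$. Hence $\tilde\delta_m\to\operatorname{erf}(h_*/\sqrt2)$.
- If $h_*=\infty$, then $1-\tilde\delta_m\le(E_M\sqrt{1-w^2})^m\le e^{-h^2/2}\to0$.

In each case $\tilde\delta_m\sim\operatorname{erf}(h/\sqrt2)$. Since $\varepsilon=o(d)$, (5) proves (2) when $h_*<\infty$. When $h_*=\infty$, take $m'=\min\{m,\lceil1/(d\varepsilon)\rceil\}$. Then $m'd^2\to\infty$ and $m'\varepsilon^2\to0$, so $\delta_m\ge\delta_{m'}\to1$. □

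*2) Two Fourier Estimates:* Let $\lambda$ be a finite signed measure with $\int|y|\,d|\lambda|\le C$ and $\hat\lambda\in L^2(\mathbb R)$. Plancherel's theorem and the Cauchy–Schwarz inequality give $|\lambda|_0\le C\sqrt L\,\|\hat\lambda\|_2+C/L$ for every $L>0$. Optimizing $L$ yields
$$|\lambda|_0\le C\|\hat\lambda\|_2^{2/3}.\tag{7}$$

Fix an even Schwartz function $\chi$ such that $0\le\hat\chi\le1$, $\hat\chi=1$ on $[-1,1]$, and $\hat\chi=0$ outside $[-2,2]$. Put $\chi_T(y)=T\chi(Ty)$. Choose $z_0\in(0,1]$ so that $\hat\mu(z)\neq0$ and $|\hat\mu(z)|\le e^{-z^2/4}$ for $|z|\le z_0$.

Let $B=\|x\|_\infty$. We claim that
$$|P_x*\chi_T-g_x|_0\le CB^{2K}\tag{8}$$
whenever
$$T\ge\frac{z_0}{8B}\qquad\text{and}\qquad\sum_{i:\,|x_i|\le z_0/(2T)}x_i^2\ge\frac12.\tag{9}$$

We may assume that $B$ is small, so that $T\ge B^{-1/6}\ge1$. For $|\xi|\le B^{-1/6}$ and $j\ge3$,
$$\sum_i|x_i\xi|^j\le B^{j-2}|\xi|^j\le B^{(j-2)/2}.$$
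Taylor's formula for $\log\hat\mu$ then gives
$$\hat P_x(\xi)=\exp\big(-\xi^2/2+W_x(i\xi)+O(B^{3K})\big),\qquad|W_x(i\xi)|\le C\sqrt B.$$
On the other hand, $\hat g_x(\xi)=e^{-\xi^2/2}\sum_{l=0}^sW_x(i\xi)^l/l!$. The two transforms thus differ by at most $CB^{3K}e^{-\xi^2/2}$ in this range.

For $|\xi|>B^{-1/6}$, both $|\hat g_x(\xi)|$ and $|\hat P_x(\xi)\hat\chi(\xi/T)|$ are at most $Ce^{-\xi^2/8}$, the latter by (9). The transform of $P_x*\chi_T-g_x$ therefore has $L^2$ norm at most $CB^{3K}$. Now (7) gives (8).

*3) Proof of Proposition 1:* Assume that $B$ is small, and take $T=z_0/(8B)$, which satisfies (9). By (8), it suffices to show $|P_x-P_x*\chi_T|_0\le Ce^{-c/B^2}$.

Write $\mu=\alpha\mu_1+(1-\alpha)\mu_2$, where $0<\alpha<1$ and $\mu_1$ has a bounded density. Then $\hat\mu_1\in L^2$ and $|\hat\mu_1(z)|\le e^{-c\min\{z^2,1\}}$. Consequently, $\int|\hat\mu_1|^\ell\le C/\sqrt\ell$ for $\ell\ge2$.

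Let $S$ be the random set of indices $i$ with $x_i\ne0$ whose entries are drawn from $\mu_1$. By Hoeffding's inequality, $V=\sum_{i\in S}x_i^2\ge\alpha/2$ except with probability $e^{-c/B^2}$.

Fix such an $S$ and put $\ell_i=V/x_i^2\ge2$, so that $\sum_{i\in S}1/\ell_i=1$. We have $|\hat\mu_1(x_i\xi)|^{\ell_i}\le e^{-c/B^2}$ for $|\xi|>T$, and
$$\int|\hat\mu_1(x_i\xi)|^{\ell_i}d\xi\le\frac C{|x_i|\sqrt{\ell_i}}\le C.$$
Hölder's inequality with exponents $\ell_i$, used as in Ball [20], yields
$$\int_{|\xi|>T}\prod_{i\in S}|\hat\mu_1(x_i\xi)|^2d\xi\le Ce^{-c/B^2}.$$

Let $\lambda\le P_x$ be the part of $P_x$ coming from these sets $S$. By convexity, $\int_{|\xi|>T}|\hat\lambda|^2$ obeys the same bound. Apply (7) to $\lambda-\lambda*\chi_T$. The remaining part of $P_x$ contributes at most $(1+\|\chi\|_1)e^{-c/B^2}$. □

*4) Proof of Lemma 2:* For bounded $n$, take $\omega=C$. Otherwise put $T=z_0\sqrt n/8\ge1$.

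Represent $x$ as a normalized vector of i.i.d. standard Gaussians $G_i$. Except with probability $Ce^{-cn}$, we have $9n/16\le\sum G_i^2\le3n/2$ and $\sum G_i^21_{\{|G_i|\le3\}}\ge3n/4$. The coordinates with $|x_i|\le4/\sqrt n$ then carry at least half the energy. Since $B\ge n^{-1/2}$, (9) holds.

Define $\omega(x)=|P_x-P_x*\chi_T|_\Delta$ when (9) holds, and $\omega(x)=C$ otherwise. By (8), it remains to bound $E\omega$.

*A general bound.* Let $\nu\le\mu^n$ be a nonnegative measure on rows, chosen independently of $x$, and let $0\le\sigma\le\Delta$. With $c_0=z_0^2/512$, define
$$\mathcal I=\iint\frac{e^{-c_0\|u-u'\|_2^2}}{\max\{\sigma,\|u-u'\|_2/\sqrt n\}}\,d\nu(u)\,d\nu(u').$$
We show that
$$E\omega\le C\Big(\frac\sigma\Delta+\sigma\sqrt n+1-\nu(\mathbb R^n)+\mathcal I^{1/3}+e^{-cn}\Big),\tag{10}$$
where $\sigma/\Delta$ is read as zero if $\sigma=0$.

Let $\gamma$ be the law of $\sigma G$, and decompose
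$$P_x-P_x*\chi_T=(P_x-P_x*\gamma)+(P_x*\gamma-P_x*\gamma*\chi_T)+P_x*(\gamma*\chi_T-\chi_T).$$
The third term has norm at most $\sigma T\|\chi'\|_1$.

For the first term, assume $\sigma>0$. A row $u$ satisfies $\|u\|_2^2\ge n/2$ except with probability $e^{-cn}$. For such a row, the random variable $\langle u,x\rangle$ has an even unimodal density $f\le C$. Hence $\sum_lf(y+l\Delta)\le C/\Delta$ for every $y$. Adding $\sigma G$ changes the quantized value only if $\langle u,x\rangle$ is within $\sigma|G|$ of $\Delta\mathbb Z$. This has probability at most $C\sigma/\Delta$. The mean of $|P_x-P_x*\gamma|_\Delta$ is therefore at most $C(\sigma/\Delta+e^{-cn})$.

In the second term, replace $P_x$ by the image of $\nu$ under $u\mapsto\langle u,x\rangle$. This costs at most $C(1-\nu(\mathbb R^n))$. By (7), what remains has norm at most $CY(x)^{1/3}$, where
$$Y(x)=\int_{|\xi|>T}|\hat\nu(\xi x)|^2e^{-\sigma^2\xi^2}d\xi .$$
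Take $\rho$ independent of $x$ such that $\rho x\sim N(0,I_n/n)$. The event $1\le\rho\le2$ has probability at least $c$. On this event, a change of variable gives
$$Y(x)\le2\int_{|\xi|>T/2}|\hat\nu(\xi\rho x)|^2e^{-\sigma^2\xi^2}d\xi .$$
Taking expectations, with $\alpha=\sigma^2+\|u-u'\|_2^2/(2n)$,
$$EY\le C\iint\int_{|\xi|>T/2}e^{-\alpha\xi^2}d\xi\,d\nu\,d\nu\le C\iint\frac{e^{-\alpha T^2/4}}{\sqrt\alpha}\,d\nu\,d\nu\le C\mathcal I .$$
Jensen's inequality completes the proof of (10).

In each of the three cases below we use
$$\iint e^{-c_0\|u-u'\|_2^2}d\mu^n\,d\mu^n=\big(Ee^{-c_0(a-a')^2}\big)^n\le e^{-cn},\tag{11}$$
where $a'$ is an independent copy of $a$.

*Case (A1).* Let $\ell$ be as in the definition of thickness, and write $\mathcal B(z,\rho)$ for a Euclidean ball. There are $\zeta>0$, $\rho_0\in(0,1]$ and a Borel set $F$ with $\mu^\ell(F)>0$ such that
$$\mu^\ell(\mathcal B(z,\rho))\le\rho^\zeta\qquad(z\in F,\ \rho\le\rho_0).$$
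Indeed, otherwise almost every $z$ would satisfy $\limsup_{\rho\to0}\rho^{-\zeta}\mu^\ell(\mathcal B(z,\rho))\ge1$ for every $\zeta>0$. A set on which this upper density is bounded below has finite $\zeta$-dimensional Hausdorff measure [21, Prop. 4.9]. The measure $\mu^\ell$ would then be concentrated on a set of dimension zero.

Take $\sigma=0$, and split each row into $\lfloor n/\ell\rfloor$ blocks of length $\ell$. Let $\nu$ be the restriction of $\mu^n$ to rows with at least $\lceil2/\zeta\rceil$ blocks in $F$. The missing mass is at most $Ce^{-cn}$.

Each retained row satisfies $\mu^n(\mathcal B(u,\rho))\le\rho^2$ for $\rho\le\rho_0$. Hence $\int\|u-u'\|_2^{-3/2}d\mu^n(u')\le C$. Hölder's inequality with exponents $3/2$ and $3$, together with (11), gives $\mathcal I\le C\sqrt n\,e^{-cn}$.

*Case (A2).* Choose $R<R_1<R_2<\mathcal H$ and $\sigma=e^{-R_1n}$. By monotone convergence, there is $\rho>0$ such that the nonnegative function $\iota(y)=-\log\mu([y-\rho,y+\rho])$ satisfies $E\iota(a)>R_2$.

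Let $\nu$ be the restriction of $\mu^n$ to rows with $\sum_i\iota(u_i)\ge R_2n$. Chernoff's lower tail bound shows that the missing mass is at most $e^{-cn}$. Pairs with $\|u-u'\|_\infty\le\rho$ have mass at most $e^{-R_2n}$. Applying (11) to the other pairs,
$$\mathcal I\le e^{-(R_2-R_1)n}+\rho^{-1}\sqrt n\,e^{-cn}.$$
Also $\sigma/\Delta\le e^{-(R_1-R)n}$.

*Case (A3).* Take $\nu=\mu^n$ and $\sigma=n^{3r}q^{-n}$, so that $\sigma/\Delta\le n^{-r}$. Equal rows have mass $q^{-n}$, and distinct rows are at distance at least $c$. Thus $\mathcal I\le n^{-3r}+C\sqrt n\,e^{-cn}$.

In each case, (10) gives the stated bound. □

*5) Proof of Lemma 3:* a) By Lévy's inequality [22], an $L$-Lipschitz function on the sphere is within $CL\sqrt{t/n}$ of its median with probability at least $1-2e^{-t}$. The function $\|x\|_\infty$ is 1-Lipschitz, with median at most $C\sqrt{(\log n)/n}$. This bounds $b$.

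The norm $\|x\|_{2j-2}$ is also 1-Lipschitz, and $E\|x\|_{2j-2}^{2j-2}\le Cn^{2-j}$. Hence, except with probability $2e^{-t}$, the signal lies in the convex set
$$\{z:\|z\|_{2j-2}^{j-1}\le L\},\qquad L=C\big(n^{1-j/2}+(t/n)^{(j-1)/2}\big).$$
On this set, $p_j$ is $jL$-Lipschitz. Extend it with the same Lipschitz constant, and apply Lévy's inequality to the extension at $x$ and $x'$. This gives $|D_j|\le CL\sqrt{t/n}\le C\beta_j(t)$. A union bound over $j$ finishes the proof.

b) The range of $t$ allows us to assume that $n$ is large. Write each pair $(x_{2l-1},x_{2l})$ in polar coordinates, with radius $\rho_l$. Resample the angles independently to obtain a uniform vector $\tilde x$. Then
$$X=p_r(x)-p_r(\tilde x)=\sum_l\rho_l^r\zeta_l,$$
where the $\zeta_l$ are i.i.d., symmetric and independent of the radii. They are nondegenerate because $\cos^r+\sin^r$ is not constant. The triangle inequality gives $\Pr\{|X|\ge2y\}\le2\Pr\{|D_r|\ge y\}$, so it suffices to bound the tail of $X$ from below.

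First, $\Pr\{\rho_1^2\ge t/n\}=(1-t/n)^{(n-2)/2}\ge e^{-t}$. By symmetry of the remaining terms, $X\ge c(t/n)^{r/2}$ with probability at least $ce^{-t}$.

Second, the Gaussian representation of $x$ and the law of large numbers show that, with probability at least $1/2$, at least $cn$ of the numbers $\rho_l^r|\zeta_l|$ exceed $cn^{-r/2}$. Condition on these absolute values. Following [23], divide the large terms into $\lceil t\rceil$ groups of size at least $cn/t$. By the Paley–Zygmund inequality, each signed group sum exceeds $c\sqrt{n/t}\,n^{-r/2}$ with probability at least $c$, independently. The other terms have a nonnegative sum with probability at least $1/2$. Thus $X\ge c\sqrt t\,n^{-(r-1)/2}$ with probability at least $e^{-Ct}$.

Taking the larger of the two thresholds proves b).

c) In the Gaussian representation,
$$n^{r/2-1}p_r(x)=\frac{n^{-1}\sum_iG_i^r}{(n^{-1}\sum_iG_i^2)^{r/2}}.$$
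By the delta method, $\sqrt n\,(n^{r/2-1}p_r(x)-E[G^r])$ is asymptotically centered normal. Its variance is $\operatorname{Var}[G^r-\frac r2E[G^r]G^2]=v_r>0$. Subtract the independent copy for $x'$. □

*6) Proof of Theorem 1:* Take $K=r+1$. Under (A1) or (A2), Lemma 2 and Markov's inequality give $\omega(x)+\omega(x')\le e^{-cn}$ except with probability $Ce^{-cn}$. Since $b\ge n^{-1/2}$, this implies $\varepsilon\le Cb^{r+1}$.

For $1\le t\le n$ and $j\ge r$, we have $\beta_j(t)\le\beta_r(t)$. Also $((t+\log n)/n)^{r/2}\le C\beta_r(t)$. By Lemma 3 a), except with probability $Ce^{-t}+Ce^{-cn}$,
$$d\le C\beta_r(t),\qquad\varepsilon\le C\sqrt{\frac{t+\log n}n}\;\beta_r(t).\tag{12}$$

i) For $t\le cn$, combine (1) and (12). Increasing $t$ by a constant removes the factor $C$ from the failure probability and changes $\beta_r(t)$ by a bounded factor. For $t\ge cn$, the claim follows from $\delta_m\le1$.

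ii) By Lemma 3 b), $d\ge c\beta_r(t)$ with probability at least $e^{-C_1t}$. Apply (12) at level $C_2t$, with $C_2$ large. If $t\le cn$ with $c$ small, its failure probability is at most $\frac12e^{-C_1t}$, and it makes $\varepsilon$ an arbitrarily small multiple of $\beta_r(t)$. The lower bound in (1) now gives ii).

iii) Under any of (A1)–(A3), Lemmas 2 and 3 a) imply
$$E[D_r^2]\le Cn^{1-r},\qquad E\Big[\varepsilon^2+\sum_{j=r+1}^sD_j^2\Big]=o(n^{1-r}).$$
The limit law of $Z_n$ has no atom at zero. Hence $(\varepsilon+\sum_{j>r}|D_j|)/|D_r|\to0$ in probability, and (2) gives $\delta_m/\operatorname{erf}(\tau|Z_n|)\to1$ in probability.

By (1) and these moment bounds, $\delta_m/\min\{1,\tau\}$ is bounded in $L^2$, and so is $Z_n$. The functions $z\mapsto\operatorname{erf}(\tau|z|)/\min\{1,\tau\}$ are bounded by $C|z|$ or by $1$, and are equicontinuous away from zero. Uniform integrability therefore gives
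$$E[\delta_m]=E\operatorname{erf}(\tau|G|)+o(\min\{1,\tau\}).$$
Finally, with $G'$ an independent copy of $G$,
$$E\operatorname{erf}(\tau|G|)=\Pr\{|G'|\le\sqrt2\,\tau|G|\}=\frac2\pi\arctan(\sqrt2\,\tau)\asymp\min\{1,\tau\}.\quad\square$$

*7) Proof of Corollary 2:* Here $r\ge4$. Proposition 1 with $K=r+1$ gives
$$\delta_m\le C\sqrt m\,\big(|D_4|+\|x\|_5^5+\|x'\|_5^5\big).$$
Given the absolute values of the entries of $\theta$, each $x_i$ is a Rademacher sum of variance $1/n$. Khintchine's inequality yields $E\|x\|_5^5\le Cn^{-3/2}$.

Index the Walsh functions by a binary vector space. Their orthogonality gives
$$np_4(x)=3-2p_4(\theta)+24U,\qquad U=\sum_S\prod_{i\in S}\theta_i,$$
where $S$ ranges over the four-element sets with zero sum. These form a fraction $1/(n-3)$ of all four-element sets. The monomials are orthogonal by sign symmetry. By exchangeability and $\sum\theta_i^2=1$, we get $EU^2\le1/(24(n-3))$.

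Lemma 3 a) in dimension $k$ gives $E|p_4(\theta)-p_4(\theta')|\le Ck^{-3/2}$; for $k=1$ the difference is zero. Thus $E|D_4|\le C(n^{-1}k^{-3/2}+n^{-3/2})$. □

*8) Proof of Proposition 2:* a) By inner regularity, $\mu^n$ is concentrated on a $\sigma$-compact set $N$ of Hausdorff dimension zero. The set $F=\{\langle u,x\rangle:u\in N\}\setminus\{0\}$ is Borel and has Lebesgue measure zero.

For each $u\ne0$, both $\langle u,x\rangle$ and $\langle u,x'\rangle$ have densities. By Fubini's theorem, almost surely $P_x(F)=1-\mu(\{0\})^n$ and $P_{x'}(F)=0$. Testing whether some measurement belongs to $F$ has advantage $1-\mu(\{0\})^{mn}$. No test does better, since $A=0$ produces the same ciphertext for both signals.

b), c) Quantization cannot increase $\delta_1$, so we may assume $\Delta>0$. For a finite set $N$ of rows, let $F$ be the union of the quantization cells containing the points $\langle u,x\rangle$, $u\in N$. Then $P_x(F)\ge\mu^n(N)$, and $F$ has length at most $|N|\Delta$.

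For $\|u\|_2^2\ge n/2$, the density of $\langle u,x'\rangle$ is at most $C$, as in the proof of Lemma 2. Since $x'$ is independent of $F$,
$$E[\delta_1]\ge\mu^n(N)-C|N|\Delta-e^{-cn}.$$
For b), choose $\mathcal H<R_1<R$ and $N=\{u:\mu^n(\{u\})\ge e^{-R_1n}\}$. Then $|N|\le e^{R_1n}$, and $\mu^n(N)\to1$ by the law of large numbers. For c), let $N$ be the support of $\mu^n$. □
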